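# Joint normality up to signs and post-selection inference in factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tools for selecting factorial effects, and for inference after selection, treat all effect estimates as jointly normal. In a completely randomized $2^K$ design with $N_0$ replicates per arm, this approximation can fail completely when $N_0$ is small relative to $2^K$. We show that the failure lies in the signs. Consider a balanced design with $N$ units, bounded potential outcomes, and dispersion effects whose absolute values sum to at most $2/5$ of the average arm variance. Add independent normal noise of arbitrarily small fixed relative variance to each estimate. The absolute errors of all $2^K$ estimates, together with the signs of any $s$ prespecified errors, are then within total variation distance $C(N_0^{-1/2}+sN^{-1/2})$ of their normal counterparts. The constant does not depend on $K$, and neither $N_0\to\infty$ nor $s=o(\sqrt N)$ can be dropped. Under these conditions, if at most $s$ effects are nonzero, every selection rule based on the absolute values of the perturbed $t$-statistics has its normal-theory distribution in the limit. No lower bound on effect sizes is needed. With constant treatment effects, false discovery rate control and selective confidence intervals after forward selection retain their nominal levels asymptotically.

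## 1. Introduction

### 1.1 Factorial experiments: normal theory and randomization

Fisher (1935) held that physical randomization justifies the normal-theory analysis of an experiment. For a fixed number of contrasts, finite-population central limit theorems support this view (Dasgupta et al., 2015; Li and Ding, 2017). Effect selection asks for much more. Half-normal plots, forward selection and false discovery rate procedures may inspect all $Q=2^K$ estimates of a factorial experiment. Their behavior depends on a joint distribution whose dimension is a fraction $1/N_0$ of the sample size $N=QN_0$.

Shi, Wang and Ding (2023) gave a design-based theory of forward selection in this setting. They observed that joint normality is lost when $Q$ grows and $N_0$ stays small. Their inference therefore relies on consistent selection, at least up to some order of interaction. This requires the nonzero effects of those orders to be polynomially larger than the standard error, and to number fewer than about $N^{1/3}$. When some effects are comparable to the standard error, the selected model remains random. They noted that selective inference, the usual remedy, rests on outcome models that randomization does not supply.

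We ask how much of the normal model randomization does supply. Under the conditions below, it supplies everything except the signs of the estimates of null effects. Two-sided selection rules never use those signs.

### 1.2 Contributions and related literature

First, we prove a central limit theorem in total variation for the absolute errors of all $2^K$ estimates, with a bound free of $K$ (Theorem 1). It assumes a balanced design, bounded outcomes, moderately unequal arm variances and a small amount of added normal noise. Any $o(\sqrt N)$ prespecified signs can be retained, and this order is sharp (Proposition 1).

Existing approximations cover fewer coordinates or fewer events. Shi and Ding (2022) gave design-based Berry–Esseen bounds for linear and quadratic statistics with many arms. For independent sums, Chernozhukov et al. (2017) allow exponentially many coordinates, for rectangles and related convex sets. Total variation and entropy bounds, such as those of Eldan et al. (2020), grow with the dimension. Freedman and Lane (1980) showed that the empirical distribution of Fourier coefficients is nearly normal, whereas we study the joint law. Han and Niles-Weed (2024) obtained dimension-free comparisons of permutation mixtures with independent, generally non-normal, samples. We know of no earlier dimension-free total variation bound for the magnitudes of all factorial contrasts, even with independent errors.

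Second, we obtain post-selection inference without selection consistency (Theorem 2 and its corollaries). This gives a design-based justification of the conditional intervals of Weinstein et al. (2013), Fithian et al. (2014) and Lee et al. (2016) when treatment effects are constant and $o(\sqrt N)$ of them are nonzero. The non-normal theory of Tian and Taylor (2017) and Tibshirani et al. (2018) assumes independent errors and restricts the dimension or the complexity of the selection. Neufeld et al. (2026) review this literature.

Third, the proof treats the discarded signs as hidden variables and shows that the magnitudes reveal little about them. The ingredients are borrowed: swap couplings from Stein's method (Bolthausen, 1984), overlaps and the revealing of random coordinates from statistical physics (Montanari, 2008; Coja-Oghlan et al., 2018), and level-$k$ inequalities from Boolean analysis (O'Donnell, 2014). The new step is a recursion that combines them into a bound free of $K$.

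### 1.3 Notation

Let $\mathbb K$ be the set of subsets of $\{1,\dots,K\}$, and write $a+b$ for the symmetric difference of $a,b\in\mathbb K$. We use $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|_k$ for the $L^k$ norm, and $d_{\rm TV}$ for the total variation distance between laws. Positive constants $c,C$ depend only on the numbers $\nu,\eta$ introduced below. Constants $C_k$ may also depend on $k$.

## 2. Setup of factorial designs

### 2.1 Potential outcomes, factorial effects and dispersion effects

Let $K\ge2$. Unit $i$ has a fixed potential outcome $Y_i(z)$ in each arm $z\in\{-1,1\}^K$. Write $\overline Y(z)$ for the population means and $S(z,z')$ for the population covariances, with divisor $N-1$. For $a\in\mathbb K$, put $g_a(z)=\prod_{k\in a}z_k$ and
$$
\tau_a=Q^{-1}\sum_z g_a(z)\overline Y(z),\qquad \delta_a=Q^{-1}\sum_z g_a(z)S(z,z).
$$
The $\tau_a$ are the factorial effects, with grand mean $\tau_\varnothing$. The $\delta_a$ are the same contrasts of the arm variances. Borrowing a term from Box and Meyer (1986), we call them dispersion effects. The average arm variance is $\sigma^2=\delta_\varnothing$, assumed positive. Let $S_\tau(a,b)$ be the population covariances of the unit-level effects $Q^{-1}\sum_z g_a(z)Y_i(z)$.

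### 2.2 Treatment assignment and estimators

Complete randomization assigns $N_0\ge2$ units to each arm. From the sample means $\widehat Y(z)$ and sample variances $\widehat S(z,z)$, form
$$
\widehat\tau_a=Q^{-1}\sum_z g_a(z)\widehat Y(z),\qquad \widehat\sigma^2=Q^{-1}\sum_z\widehat S(z,z).
$$
Both are unbiased. The usual robust standard error of every $\widehat\tau_a$ is $\widehat\sigma/\sqrt N$, and
$$
N\operatorname{Cov}(\widehat\tau_a,\widehat\tau_b)=\delta_{a+b}-S_\tau(a,b).
$$

## 3. Joint normality up to signs

### 3.1 A central limit theorem free of the number of factors

**Condition 1 (Bounded outcomes).** $|Y_i(z)-\overline Y(z)|\le\nu\sigma$ for all $i$ and $z$.

**Condition 2 (Moderate dispersion effects).** $\sum_{a\ne\varnothing}|\delta_a|\le\frac25\sigma^2$.

Condition 2 holds whenever the arm variances are equal, and in particular under constant treatment effects. It does not restrict the shapes of the outcome distributions or the correlations between potential outcomes. For outcomes coded $\pm1$, we have $S(z,z)\propto1-\overline Y(z)^2$, so both conditions hold with $\nu=2$ if $\sum_a|\tau_a|\le0.6$.

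The randomization distribution is discrete, so a total variation comparison requires smoothing. Fix $\eta\in(0,1]$, draw $\varepsilon\sim\mathcal N(0,I_Q)$ independently of the assignment, and put
$$
X=\sqrt N(\widehat\tau-\tau)/\sigma+\eta\varepsilon,\qquad X^{\rm G}\sim\mathcal N\{0,\operatorname{Cov}(X)\}.
$$
If outcomes are recorded with independent $\mathcal N(0,\eta^2\sigma^2)$ measurement errors, this noise is already present. For $\mathbb S\subset\mathbb K$, define
$$
O_{\mathbb S}(x)=\big((x_a)_{a\in\mathbb S},\ (|x_a|)_{a\notin\mathbb S}\big).
$$

**Theorem 1 (Joint normality up to signs).** Under Conditions 1 and 2, for every $K$, $N_0$ and fixed $\mathbb S\subset\mathbb K$ of size $s$,
$$
d_{\rm TV}\{O_{\mathbb S}(X),\,O_{\mathbb S}(X^{\rm G})\}\le C\left(\frac1{\sqrt{N_0}}+\frac s{\sqrt N}\right).
$$

Theorem 1 concerns estimation errors and assumes no sparsity. With $\mathbb S=\varnothing$, it covers every Borel event determined by the $2^K$ absolute errors. The number of replicates may grow arbitrarily slowly relative to $K$.

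### 3.2 Necessity of the two growth conditions

**Proposition 1 (Sharpness).** Each statement below holds for some populations with constant treatment effects that satisfy Condition 1 with $\nu=2$.

(i) If $\mathbb S$ consists of all $s\ge4$ effects of a subset of the factors, the distance in Theorem 1 is at least
$$\max\{c\min(1,s^2/N),\ 1-CN/s^2\}.$$

(ii) If $\mathbb S=\varnothing$, $N_0$ is fixed and $K\to\infty$, the lower limit of the distance is at least $c/N_0^2$.

Taking $s=Q$ shows that joint normality of all signed errors requires $N_0/2^K\to\infty$ in the worst case. Discarding the signs weakens this requirement to $N_0\to\infty$.

### 3.3 Idea of the proof

The error of a normal approximation involves derivatives of a test function in the direction of a single arm. If the function ignores signs, such a derivative is a sum over effects in which each term carries the sign of an estimate. The sum is small if the signs are nearly random given the magnitudes.

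We measure this by the overlap $L$ of two conditionally independent draws of the signs. Roughly, the same cancellation shows that a bound $|L|/Q\le\epsilon$ implies a bound of order $\epsilon^2/N_0$, at the cost of slightly more smoothing. Because the improvement is quadratic, it can be iterated within a fixed total amount of smoothing.

## 4. Post-selection inference without selection consistency

### 4.1 Reduction to the normal model

Draw $U_0$ uniformly from $[0,1]$, independently of everything else, and put $\varpi=Q^{-1/2}N_0^{-1/4}$. The analyst uses
$$
\widetilde\sigma^2=\widehat\sigma^2(1+\varpi U_0),\qquad
\widetilde\tau=\widehat\tau+\frac{\eta\widetilde\sigma}{\sqrt N}\varepsilon,\qquad
{\rm se}=\widetilde\sigma\sqrt{\frac{1+\eta^2}N},\qquad
t_a=\frac{\widetilde\tau_a}{\rm se}.
$$
The slight random inflation of $\widehat\sigma^2$ lets us treat the variance as known. Fix a set $\mathbb S$ of size $s$ containing every $a$ with $\tau_a\ne0$. The analyst need not know this set. Call $\phi(\widetilde\tau,\widetilde\sigma)$ *sign-invariant* if changing signs of coordinates outside $\mathbb S$ leaves it unchanged. It may depend on $\tau$.

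**Theorem 2 (Reduction to the normal model).** Assume Conditions 1 and 2. Let $\sigma_*^2=\sigma^2(1+\varpi U_0)$ be independent of $X^{\rm G}$. For every measurable sign-invariant $\phi$ with $|\phi|\le1$,
$$
\big|E\phi(\widetilde\tau,\widetilde\sigma)-E\phi(\tau+\sigma_*N^{-1/2}X^{\rm G},\sigma_*)\big|
\le\mathcal E_N:=C\big(N_0^{-1/4}+sN^{-1/2}\big).
$$

Any model selected from $(|t_a|)_{a\in\mathbb K}$ therefore has its normal-theory distribution up to $\mathcal E_N$ in total variation. This covers forward selection under either heredity principle and any rule based on a half-normal plot. It also covers the Lasso, which reduces to thresholding in this design. The nonzero effects may have any size and need not obey heredity.

### 4.2 Error rates and selective confidence intervals

In this subsection, procedures ignore the grand mean. In the *reference model*, $\widetilde\sigma$ is a known constant and the $t_a$, $a\ne\varnothing$, are independent $\mathcal N(\tau_a/{\rm se},1)$. The share of variance due to effect heterogeneity is
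$$\chi=\sigma^{-2}\sum_{a\ne\varnothing}S_\tau(a,a)\in[0,1].$$

**Corollary 1 (Error rates).** Assume Condition 1 and equal arm variances. Let $\phi\in[0,1]$ be sign-invariant, with $E\phi\le\alpha$ in the reference model for every $\widetilde\sigma$. Under randomization,
$$
E\phi\le\alpha\{1-\chi/(1+\eta^2)\}^{-1/2}+\mathcal E_N.
$$

One example of $\phi$ is the false discovery proportion of the two-sided procedure of Benjamini and Hochberg (1995). The factor multiplying $\alpha$ equals one under constant effects and never exceeds $(1+\eta^{-2})^{1/2}$.

Now apply the forward selection algorithm of Shi, Wang and Ding (2023) to the $t_a$. At each order it lists candidates by heredity and keeps those with $|t_a|>c_a$. The Bonferroni threshold $c_a$ is determined by the effects selected at lower orders. Let $\widehat{\mathbb M}$ be the selected set, excluding the grand mean.

Let $F_{\mu,a}$ be the distribution function of $\mathcal N(\mu,1)$ conditioned to lie outside $[-c_a,c_a]$. For $a\in\widehat{\mathbb M}$, report
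$$
{\rm CI}_a=\{{\rm se}\cdot\mu:\ \alpha'/2\le F_{\mu,a}(t_a)\le1-\alpha'/2\},
\qquad\alpha'=1-(1-\alpha)^{1/|\widehat{\mathbb M}|}.
$$

**Corollary 2 (Coverage after forward selection).** Under Condition 1 and constant treatment effects,
$$
\sum_{\mathbb M\ne\varnothing}P(\widehat{\mathbb M}=\mathbb M)\,
\Big|P(\tau_a\in{\rm CI}_a\text{ for all }a\in\mathbb M\mid\widehat{\mathbb M}=\mathbb M)-(1-\alpha)\Big|\le\mathcal E_N.
$$

The sum may contain exponentially many models, each of negligible probability. A total variation bound controls all of them together.

## 5. Discussion

For sign-invariant procedures, the results justify normal theory in factorial experiments with far more arms than replicates. They have four limitations.

First, they do not contain the results of Shi, Wang and Ding (2023), which allow bounded and unequal replication and more general arm variances. We do not know whether Condition 2 can be removed. Second, the constant $C$ is not explicit and grows as $\eta$ decreases, so the bounds do not certify a particular small $N_0$. Third, the guarantees concern the perturbed estimates. Fourth, a linear combination that includes falsely selected effects outside $\mathbb S$ is not sign-invariant. Refitted estimators of arm means are therefore not covered in general.

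# Supplementary material

Section A collects three facts about complete randomization. Section B studies the conditional law of the signs. Section C proves the results of the main text.

## A. Preliminaries

Rescale so that $\sigma=1$, and write $n=N_0$. Theorem 1 is trivial if $n$ is bounded or $s>\sqrt N$. In proving it, we assume $s\le\sqrt N$ and $n\ge n_0(\nu,\eta)$. Lemmas S1 and S2 do not use these assumptions.

We use two orthonormal bases of $\mathbb R^Q$: the arm basis $e_z$ and the contrast basis $u_a=g_a/\sqrt Q$. The coordinates of $x$ are $x(z)$ and $x_a$, with derivatives $\partial_z$ and $\partial_a$.

Put $\xi=\sqrt n(\widehat Y-\overline Y)$, so that $\xi_a=\sqrt N(\widehat\tau_a-\tau_a)$. Its covariance is $D-T$, where $D=\operatorname{diag}\{S(z,z)\}$ and $T=S/Q$ (Li and Ding, 2017). We have $\operatorname{tr}T=1$, and Condition 2 gives $0.6\le S(z,z)\le1.4$.

Let $G\sim\mathcal N(0,D-T)$ be independent of $(\xi,\varepsilon)$. For $t\in[0,1]$ and a smoothing level $v\in[\eta^2/4,\eta^2]$, put
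$$
X=X^v=\sqrt t\,\xi+\sqrt{1-t}\,G+\sqrt v\,\varepsilon.
$$
All bounds are uniform in $t$ and $v$. The density $p$ of $X$ is a finite mixture of nondegenerate normal densities. Its score $\rho=-\nabla\log p(X)$ satisfies $E(\rho F)=E\nabla F$. For unit vectors $u$,
$$
\rho=v^{-1/2}E(\varepsilon\mid X),\qquad
-\partial_u^2\log p(X)=v^{-1}\{1-\operatorname{Var}(u^\top\varepsilon\mid X)\}.\tag{S1}
$$
Write $P_\Delta F(x)=EF(x+\sqrt\Delta\,\varepsilon)$.

We represent the assignment by a uniform permutation $\pi$. Slot $j$ belongs to arm $z(j)$ and receives unit $\pi_j$. If $\pi^{jj'}$ swaps two slots, the spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$$
\operatorname{Var}\psi(\pi)\le\frac1{2N}\sum_{j<j'}E\{\psi(\pi^{jj'})-\psi(\pi)\}^2.\tag{S2}
$$

### A.1 A Poincaré inequality

**Lemma S1.** For smooth $f$ of polynomial growth and $k\in\{2,4,8,\dots\}$,
$$\|f(X)-Ef(X)\|_k\le C_k\big\||\nabla f(X)|\big\|_k.$$

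*Proof.* Take $k=2$. The Gaussian Poincaré inequality bounds the variance given $\pi$. It remains to treat $\psi(\pi)=E\{f(X)\mid\pi\}$.

A swap between arms $z,z'$ shifts $X$ by a vector $y$ supported on those arms, with $|y|^2\le C/n$. For $0\le r\le1$, the $\mathcal N(0,vI)$ density satisfies
$$
\varphi(x-ry)=e^{r(1-r)|y|^2/2v}\varphi(x)^{1-r}\varphi(x-y)^r\le C\{\varphi(x)+\varphi(x-y)\}.
$$
Integrate the gradient along the shift and use that $\pi^{jj'}$ is uniform. This gives
$$E\{\psi(\pi^{jj'})-\psi(\pi)\}^2\le Cn^{-1}E\{(\partial_zf)^2+(\partial_{z'}f)^2\}.$$
Now (S2) proves the case $k=2$. Applying that case to $|f-Ef|^{k/2}$ and using Hölder's inequality gives the others by induction. ∎

### A.2 A Stein expansion

**Lemma S2.** Consider any completely randomized experiment with $Q$ arms of size $n$ and $|Y_i(z)-\overline Y(z)|\le2\nu$. Let $X=\sqrt t\,\xi+G_0+\sqrt v\,\varepsilon$, where $G_0$ is an independent centered normal vector. Put $U=X-\operatorname{Cov}(X)\rho$. There are numbers $\kappa_z$ and random variables $\vartheta_z,\theta_z,R_z$ such that, for bounded smooth $F=F(X)$ with bounded derivatives,
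$$
E\{U(z)F\}=E(\kappa_z\partial_z^2F+\vartheta_z\partial_z^3F+R_zF)=E(\theta_z\partial_z^2F+R_zF),\tag{S3}
$$
where
$$
|\kappa_z|+\|\theta_z\|_k\le C_k\sqrt{t/n},\qquad
\|\vartheta_z\|_k\le C_k\sqrt t/n,\qquad
\|R_z\|_k\le C_k\sqrt{t/N}.
$$
Moreover, $\|w^\top U\|_2\le C|w|/\sqrt n$ for every fixed vector $w$.

*Proof.* Put $h=n^{-1/2}$, $\zeta=\sqrt t\,\xi$, $y_i(z)=\sqrt t\{Y_i(z)-\overline Y(z)\}$ and $f(x)=EF(x+G_0+\sqrt v\varepsilon)$. Gaussian integration by parts gives
$$
E\{U(z)F\}=E\{\zeta(z)f(\zeta)\}-t\sum_{z'}(D-T)_{zz'}E\partial_{z'}f(\zeta).
$$
We use two kinds of remainder:
$$
\text{local: }\ h^2E\{w\,\partial_z^3f(\zeta+\alpha e_z)\},\qquad
\text{remote: }\ \frac hQ\sum_{z'}E\{w_{z'}\partial_z^i\partial_{z'}^{i'}f(\zeta+\alpha_{z'}e_z+\beta_{z'}e_{z'})\}.
$$
Here $0\le i\le2$ and $1\le i'\le2$. The shifts are bounded functions of $\pi$, and the weights are functions of $\pi$ with $L^k$ norms at most $C_k\sqrt t$. Write $\simeq$ for equality up to a bounded number of averages of such terms.

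*Step 1: decoupling one slot.* For a slot $j$ in arm $z$, let $y=y_{\pi_j}(z)$ and $\zeta^j=\zeta-hye_z$. Put $\mu_l=Ey^l$ and $b_{jj'}=y_{\pi_j}(z(j'))-y_{\pi_{j'}}(z(j'))$. Swapping $j$ with a uniformly chosen slot gives, for bounded $\psi$,
$$
E\{y^l\psi(\zeta^j)\}-\mu_lE\psi(\zeta^j)
=\frac1N\sum_{j'}E\big[y^l\{\psi(\zeta^j)-\psi(\zeta^j+hb_{jj'}e_{z(j')})\}\big].\tag{S4}
$$
For $1\le l\le3$ and $\psi\in\{\partial_zf,\partial_z^2f\}$, the right side is an average of remote terms.

*Step 2: expansion.* Taylor's formula, averaged over the slots $j$ of arm $z$, gives
$$
E\{\zeta(z)f(\zeta)\}\simeq h^{-1}E\{yf(\zeta^j)\}+E\{y^2\partial_zf(\zeta^j)\}+\tfrac h2E\{y^3\partial_z^2f(\zeta^j)\}.
$$
Since $\mu_1=0$, (S4) and another Taylor step show that the first term is $\simeq-Q^{-1}\sum_{z'}E\{m_{zz'}\partial_{z'}f(\zeta)\}$, where
$$
m_{zz'}=n^{-1}\sum_{j:z(j)=z}y_{\pi_j}(z)y_{\pi_j}(z')-h^2\zeta(z)\zeta(z').
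$$
Hoeffding's inequality for sampling without replacement gives $\|m_{zz'}-tS(z,z')\|_k\le C_kth$. Thus the first term is $\simeq-t\sum_{z'}T_{zz'}E\partial_{z'}f(\zeta)$.

By (S4) and Taylor's formula, the second term is
$$
\simeq\mu_2E\partial_zf(\zeta)-h\mu_2E\{y\partial_z^2f(\zeta^j)\}\simeq tS(z,z)E\partial_zf(\zeta).
$$
Here we used (S4) again, and $\mu_2=t(1-1/N)S(z,z)$. The third term is $\simeq\kappa_zE\partial_z^2f(\zeta)$ with $\kappa_z=h\mu_3/2$. Hence
$$E\{U(z)F\}\simeq\kappa_zE\partial_z^2f(\zeta).$$

*Step 3: converting shifts into weights.* Let $H_{i,\alpha}(x)=\partial_\alpha^i\exp(\alpha x/\sqrt v-\alpha^2/2v)$. For a standard normal $\varepsilon_0$,
$$
E\psi^{(i)}(\sqrt v\varepsilon_0+\alpha)=E\{\psi(\sqrt v\varepsilon_0)H_{i,\alpha}(\varepsilon_0)\}.
$$
For bounded $i$ and $\alpha$, the weight has bounded moments. It has mean zero if $i\ge1$.

Converting the shift and none or one of the derivatives in the local terms gives $\vartheta_z$ or $\theta_z-\kappa_z$, respectively. Converting all derivatives in the remote terms gives $R_z$. Given $(\pi,\varepsilon(z))$, the summands of $R_z$ with $z'\ne z$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives $\|R_z\|_k\le C_k\sqrt t\,hQ^{-1/2}$.

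Finally, convert all derivatives in every term. Then $E\{U(z)F\}=E\{(\theta_z^0+R_z)F\}$, where the $\theta_z^0$ are independent and centered given $\pi$, with $\|\theta_z^0\|_2\le Ch$. The last assertion follows by duality. ∎

### A.3 Curvature along one contrast

Let $\lambda=\lambda_v$ be the harmonic mean of the numbers $S(z,z)+v$. Define
$$\iota_a=\sup_{0\le v\le1}|T^{1/2}(D+vI)^{-1}u_a|^2.$$
Bound $\iota_a^{1/2}$ by $|T^{1/2}D^{-1}u_a|+\int_0^1|T^{1/2}(D+vI)^{-2}u_a|\,dv$. Since $\operatorname{tr}T=1$, this gives $\sum_a\iota_a\le C$. For a small constant $\iota_0$ chosen below, the set $B_*=\{a:\iota_a>\iota_0\}$ therefore has bounded size.

**Lemma S3.** For $a\notin B_*$, we have $P\{-\partial_a^2\log p(X)>1.01/\lambda\}\le CQ^{-50}$.

*Proof.* We may assume $Q$ is large. Put $w=(D+vI)^{-1}u_a$, so that $u_a^\top w=1/\lambda$. Partition the arms into $Q_1=2^{\lfloor K/2\rfloor}$ blocks of size $Q_2=Q/Q_1$. Let $\widetilde T$ have entries $S(z,z')/Q_2$ within blocks and zero elsewhere. Cauchy–Schwarz gives $T\preceq\widetilde T\preceq D$.

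The average of $w^\top\widetilde Tw$ over all partitions is at most $w^\top Tw+C/Q_2$. Fix a partition satisfying this bound. The resolvent identity gives
$$
u_a^\top(D+vI-\widetilde T)^{-1}u_a\le1/\lambda+C(\iota_0+1/Q_2)^{1/2}.\tag{S5}
$$

Write $G=G'+G''$, with independent terms of covariances $D-\widetilde T$ and $\widetilde T-T$. Let $\mathcal G$ record $G''$ and the set of units in each block. Given $\mathcal G$, the blocks of $X$ are independent. After centering, each has the form in Lemma S2.

Let $W=-\partial_a^2\log p(X\mid\mathcal G)$. By (S1), $W$ is an average of $Q_1$ conditionally independent variables. Each is at most $1/v$ and has bounded moments. Hence
$$\|W-E(W\mid\mathcal G)\|_k\le C_kQ_1^{-1/2}.$$
The conditional mean of each variable is the second moment of a directional score of its block. The last assertion of Lemma S2 therefore gives
$$
E(W\mid\mathcal G)\le u_a^\top\operatorname{Cov}(X\mid\mathcal G)^{-1}u_a+Cn^{-1/2}.
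$$

By Hoeffding's inequality, except with probability $CQ^2e^{-c\sqrt{Q_2}}$, every covariance computed from the units of a block is within $Q_2^{-1/4}$ of $S(z,z')$. On this event, $\operatorname{Cov}(X\mid\mathcal G)$ is within $2Q_2^{-1/4}$ of $D+vI-\widetilde T$ in operator norm. Both matrices dominate $vI$. For small $\iota_0$ and large $n_0$, (S5) now gives $P(W>1.005/\lambda)\le CQ^{-50}$.

Differentiating the mixture over $\mathcal G$ gives $-\partial_a^2\log p(X)\le E(W\mid X)$. Since $W\le1/v$, Markov's inequality applied to $P(W>1.005/\lambda\mid X)$ completes the proof. ∎

## B. The conditional law of the signs

### B.1 Overlap and duality

Throughout this section, $B_*\subset B\subset\mathbb K$. Let $\langle\cdot\rangle$ denote conditional expectation given $O_B(X^v)$, and put $[w]_v=\|\langle w\rangle\|_2$. All variables inside $[\cdot]_v$ are taken at level $v$. Let $d_a=\operatorname{sign}(X_a)$. For a tuple $A$, let $d_A$ be the product of the signs indexed by its entries.

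A prime on a random variable denotes a conditionally independent copy given $O_B(X^v)$. The overlap $L=\sum_ad_ad_a'$ satisfies
$$
\sum_{A\in\mathbb K^k}[wd_A]_v^2=E(ww'L^k).\tag{S6}
$$
Put $M_k(v)=EL^k$, which is nonnegative by (S6).

Say that $F$ has *parity* $A$ if $d_AF$ is a function of $O_B$. Then $[wd_A]_v$ is the supremum of $E(wF)$ over bounded $F$ of parity $A$ with $EF(X^v)^2\le1$. The operator $P_\Delta$ preserves parity, and $\partial_b$ appends $b$ to it.

Bessel's inequality for Hermite polynomials gives
$$\sum_{I\in\mathbb K^j}(\partial_IP_\Delta F)^2\le j!\Delta^{-j}P_\Delta(F^2).$$
If $F$ is bounded, has parity $A$ and satisfies $EF(X^{v+\Delta})^2\le1$, then Cauchy–Schwarz yields, for random weights $w_I$,
$$
\Big|E\sum_{I\in\mathbb K^j}w_I\,\partial_IP_\Delta F(X^v)\Big|^2\le j!\,\Delta^{-j}\sum_{I\in\mathbb K^j}[w_Id_Ad_I]_v^2.\tag{S7}
$$
The case $j=0$ shows that $[d_A]_v$ and $M_k(v)$ are nonincreasing in $v$. The case $j=1$ gives
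$$
[d_A\rho_a]_{v+\Delta}\le\Delta^{-1/2}[d_Ad_a]_v.\tag{S8}
$$

### B.2 A one-dimensional inequality

Call $a$ *free* for $A$ if it is neither in $B$ nor an entry of $A$. Put $V=X-\lambda\rho$.

**Lemma S4.** If $a$ is free for $A$, then
$$
[d_Ad_a]_v\le C[d_AV_a]_v+CQ^{-12},\qquad
[d_A\rho_a]_v\le\frac{1.45}\lambda[d_AV_a]_v+CQ^{-12}.
$$

*Proof.* Fix all coordinates of $O_B$ except $x=|X_a|/\sqrt\lambda$. Let $p_+(x)$ be the sum of $p$ over all sign patterns outside $B$. Let $p_-(x)$ be the same sum weighted by $d_Ad_a$. These extend to smooth even and odd functions, respectively. Use dots for derivatives in $x$, and put
$$
r=p_-/p_+,\qquad\beta=x+\dot p_+/p_+,\qquad w=\dot r+\beta r.
$$
Then $r=\langle d_Ad_a\rangle$, $w=\lambda^{-1/2}\langle d_AV_a\rangle$ and $xr-w=\lambda^{1/2}\langle d_A\rho_a\rangle$.

We first show that $e=(-\beta-0.01x)_+$ is negligible. Let $\varphi(x)=\exp(-1.01x^2/2)$, and let $\mathcal B$ be the event in Lemma S3. A positive function $f$ satisfies $\ddot f\ge f\,\partial_x^2\log f$. Applying this to each summand of $p_+/\varphi$ and using (S1) gives
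$$\partial_x^2(p_+/\varphi)\ge-C\langle1_{\mathcal B}\rangle\,p_+/\varphi.$$
The first derivative of $p_+/\varphi$ equals $(\beta+0.01x)p_+/\varphi$ and vanishes at zero. Hence
$$
e(x)p_+(x)\le C\varphi(x)\int_0^x\langle1_{\mathcal B}\rangle(y)\frac{p_+(y)}{\varphi(y)}\,dy.
$$
Also $\int_y^\infty(x+1/x)\varphi(x)\,dx\le C\varphi(y)\{1+\log_+(1/y)\}$. Since $X_a$ has a bounded density, Fubini's theorem and Cauchy–Schwarz give
$$
e_0:=E\{(x+1/x)e\}\le CP(\mathcal B)^{1/2}\le CQ^{-25}.
$$

For $f=x$ and $f=1/x$, the function $fr^2p_+$ vanishes at zero and infinity. Integrating its derivative gives
$$
2\int frw\,p_+=\int r^2\{f(x+\beta)-\dot f\}\,p_+.
$$
For $f=1/x$, use $2rw/x\le w^2+r^2/x^2$. In both cases, use $|r|\le1$ and then integrate over the other coordinates. We obtain
$$
0.99Er^2\le Ew^2+E(e/x),\qquad
0.99E(x^2r^2)\le2E(xrw)+Er^2+E(xe).
$$
Put $b^2=Ew^2+e_0$. The first inequality gives $Er^2+E(xe)\le b^2/0.99$. The second then gives $E(x^2r^2)\le6b^2$ and
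$$
E(xr-w)^2\le0.01E(x^2r^2)+b^2/0.99+b^2\le1.45^2b^2.
$$
Both assertions follow. ∎

### B.3 The recursion

Define $\Xi(v)=\max_{x\in\mathbb K}\sum_{a+b+c=x}[d_ad_bd_c]_v^2$.

**Lemma S5.** Let $1\le k\le8$ and $v<v+\Delta\le\eta^2$. There is a variable $\omega\ge0$ with $\|\omega\|_j\le C_j$ for all $j$ such that, with $\mathcal R_k=E\{\omega|L|^{k-1}(1+L^2/N)\}$ evaluated at level $v$,
$$
M_k(v+\Delta)\le C\Delta^{-2}\{|B|M_{k-1}(v)+(k-1)QM_{k-2}(v)+\mathcal R_k+1\},\tag{S9}
$$
$$
\Xi(v+\Delta)\le C\Delta^{-2}\{M_2(v)+Q+\mathcal R_3\}.\tag{S10}
$$
The term involving $M_{k-2}$ is absent when $k=1$.

*Proof. Step 1: the non-normal part.* Put $\widetilde U=X-(D+vI)\rho=U-T\rho$ and $\widetilde R=R-T\rho$. By (S1), Lemma S2 and $\operatorname{tr}T=1$, the variable $|\widetilde R|$ has bounded moments.

Gaussian integration by parts shows that $E(\widetilde UF)$ at level $v+\Delta$ equals $E(\widetilde UP_\Delta F)$ at level $v$. Expand $\partial_z=\sum_bu_b(z)\partial_b$, where $|u_b(z)|=Q^{-1/2}$. Then (S3) and (S7) give
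$$
[d_A\widetilde U(z)]_{v+\Delta}^2\le4\Delta^{-2}Q^{-2}\sum_{b,c}[\theta_zd_Ad_bd_c]_v^2+2[\widetilde R_zd_A]_v^2.
$$
Sum over $z$ and $A\in\mathbb K^{k-1}$. Take $\omega=n|\theta||\theta'|/Q+|\widetilde R||\widetilde R'|$. Parseval's identity and (S6) give
$$
\sum_{A,a}[d_A\widetilde U_a]_{v+\Delta}^2\le C\Delta^{-2}\mathcal R_k.\tag{S11}
$$

*Step 2: unequal variances.* At any level $v$, we have $V_a=\widetilde U_a+\sum_xj_x\rho_{a+x}$, where $j_x=\delta_x$ for $x\ne\varnothing$ and $j_\varnothing=1+v-\lambda$. The numbers $S(z,z)+v$ have mean $1+v$ and lie within $0.4$ of it. Thus $0\le j_\varnothing\le0.16$ and $\lambda\ge0.84$. Consequently,
$$
\frac{1.45}\lambda\sum_x|j_x|\le1.45\cdot\frac{0.56}{0.84}<0.97.
$$

Define three arrays indexed by $(A,a)$:
$$
\mathsf v=[d_AV_a]_{v+\Delta}1\{a\text{ free}\},\qquad
\mathsf u=[d_A\widetilde U_a]_{v+\Delta},\qquad
\mathsf b=[d_Ad_a]_v1\{a\text{ not free}\}.
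$$
With $j_x$ and $\lambda$ taken at level $v+\Delta$, Lemma S4 and (S8) imply
$$
\mathsf v(A,a)\le\mathsf u(A,a)+\sum_x|j_x|\Big\{\frac{1.45}\lambda\mathsf v(A,a+x)+\Delta^{-1/2}\mathsf b(A,a+x)\Big\}+CQ^{-12}.
$$
Let $\|\cdot\|_*$ be a monotone norm on arrays that is invariant under $a\mapsto a+x$ and bounded by the Euclidean norm. Absorbing the $\mathsf v$ term gives
$$\|\mathsf v\|_*\le C(|\mathsf u|+\Delta^{-1/2}\|\mathsf b\|_*+Q^{-8}).$$
By Lemma S4 and monotonicity, the array $[d_Ad_a]_{v+\Delta}$ obeys the same bound.

*Step 3: two norms.* For the Euclidean norm, $\|\mathsf b\|_*^2\le|B|M_{k-1}+(k-1)QM_{k-2}$. With (S11), this proves (S9).

For $k=3$, take $\|\mathsf f\|_*^2=\max_x\sum_{b,c}\mathsf f((b,c),b+c+x)^2$. Terms of $\mathsf b$ with $b+c+x\in B$ contribute at most $M_2$. At most $2Q$ other terms are nonzero, and each is at most one. This proves (S10). ∎

### B.4 From the mean overlap to its moments

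Let $m=\lceil Q^{3/4}\rceil$.

**Lemma S6.** Fix $v$ and suppose $|B|+m\le Q/2$. Suppose $M_1(v)\le\mu$ whenever $B$ is enlarged by at most $m$ elements. Then, for the set $B$ and every $k$,
$$\|L\|_k\le C_k(|B|+\mu+m).$$

*Proof.* We may take $k$ even and $m\ge2k$, since $|L|\le Q$. Let $B_1$ be an independent uniform $m$-subset of $B^c$. Let $\Lambda$ be the log density, relative to uniform signs, of the signs in $B_1$ given $O_B$. Evaluate it at the realized signs.

A sign with mean $r$ has relative entropy at most $r^2$ from a fair sign. Revealing $B_1$ in random order and using the chain rule gives $0\le E\Lambda\le2m\mu/Q$.

Let $p_B$ be the average of $p$ over sign changes outside $B$. Given $B_1$, we have $\Lambda=\log p_{B\cup B_1}(X)-\log p_B(X)$. Also $|\nabla\log p_B|\le\langle|\rho|\rangle$, and the analogous bound holds for $B\cup B_1$. Lemma S1 and (S1) give
$$\|\Lambda-E(\Lambda\mid B_1)\|_k\le C_k\sqrt Q.$$
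The variable $E(\Lambda\mid B_1)$ is $m\log2$ minus a conditional entropy. It changes by at most $\log2$ when one element of $B_1$ is exchanged. By Azuma's inequality, its centered $L^k$ norm is at most $C_k\sqrt m$. Therefore
$$
\|\Lambda\|_k\le C_k(m\mu/Q+\sqrt Q).\tag{S12}
$$

Next we use hypercontractivity (O'Donnell, 2014, Chapter 9). If $\psi$ is a degree-$j$ polynomial in uniform signs with $L^2$ norm one, then $E\exp(c_j|\psi|^{2/j})\le2$ for some $c_j>0$. Changing measure gives $\langle\exp(c_j|\psi|^{2/j}-\Lambda)\rangle\le2$. Hence $\langle\psi^2\rangle\le C_j\langle(1+\Lambda_+)^j\rangle$. Maximizing $\langle\psi\rangle^2$ yields
$$
\sum_{A\subset B_1,\,|A|=j}\langle d_A\rangle^2\le C_j\langle(1+\Lambda_+)^j\rangle.
$$
For $j\le k$, each $j$-subset of $B^c$ lies in $B_1$ with probability at least $(m/2Q)^j$. Since $Q^{3/2}/m\le m$, (S12) gives
$$\sum_{A\subset B^c,\,|A|=j}[d_A]_v^2\le C_j(\mu+m)^j.$$

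Finally, expand $(L-|B|)^k$. After cancellation of repeated indices, at most $C_kQ^{(k-j)/2}$ tuples reduce to a given $j$-set. The result follows because $\sqrt Q\le m$. ∎

### B.5 The size of the overlap

**Lemma S7.** Let $B=\mathbb S\cup B_*$ and $\ell=|B|+\sqrt Q$. At level $v=7\eta^2/8$,
$$\|L\|_8\le C\ell,\qquad\Xi(v)\le C\ell^2.$$

*Proof. Step 1: a polynomial saving.* We claim that
$$
\|L/N\|_k\le C_kQ^{-1/5}\quad\text{for all }k\text{ and all }v\ge\eta^2/2.\tag{S13}
$$
This is immediate if $Q$ is bounded or $n\ge Q^{1/5}$. Otherwise $|B|\le Q^{3/5}+C\le m$.

Put $J=\lceil\log_2K\rceil$ and $v_j=\eta^2(1/2-2^{-j}/4)$. Let $\epsilon_j$ be the maximum of $\|L\|_4/Q$ at level $v_j$, over all conditioning sets that contain $B_*$ and have size at most $(J+2-j)m$. Apply (S9) with $k=1$, followed by Lemma S6. For $1\le j\le J$,
$$
\epsilon_j\le C4^j\big(KQ^{-1/4}+\epsilon_{j-1}^2/n\big).
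$$
For large $n_0$, the numbers $x_j=4^j\epsilon_j$ satisfy $x_0\le1$ and $x_j\le b+x_{j-1}^2/4$. Here $b=CK^5Q^{-1/4}$, which is at most $1/2$ for large $Q$. Induction gives
$$x_j\le\max(2b,\ 2^{1-2^j}),$$
so $\epsilon_J\le CK^5Q^{-1/4}$.

Apply (S9) once more, from $v_J$ to $\eta^2/2$. For conditioning sets of size at most $2m$, it gives
$$M_1\le CK^2(m+K^{10}\sqrt Q)\le CQ^{4/5}.$$
Lemma S6 and monotonicity of the even moments prove (S13).

*Step 2: the sharp order.* Put $y_k=M_k/\ell^k$ and $y_*=\max_{0\le k\le8}y_k$. Then $1\le y_*\le Q^4$ and $\sqrt Q\le\ell\le C\sqrt N$.

We bound the two parts of $\mathcal R_k$ for $v\ge\eta^2/2$. Hölder's inequality gives $E(\omega|L|^{k-1})\le C\ell^{k-1}y_*$. For even $k$, split according to whether $\omega|L|/N\le Q^{-1/6}$. By (S13) and Markov's inequality with a high moment,
$$E(\omega|L|^{k+1})/N\le Q^{-1/6}M_k+C.$$
For odd $k$, split according to whether $\omega\le Q^{1/6}$. This gives
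$$E(\omega L^{k+1})/N\le Q^{1/6}M_{k+1}/N+C\le CQ^{-1/3}\ell^ky_*+C.$$

Take $\Delta=\eta^2/768$ and set $y_{-1}=0$. Then (S9) becomes
$$
y_k(v+\Delta)\le C\{y_{k-1}(v)+y_{k-2}(v)+1+Q^{-1/6}y_*(v)\}.
$$
Induction on $k$ and monotonicity give $y_*(v+8\Delta)\le C\{1+Q^{-1/6}y_*(v)\}$. Repeating this 24 times from $v=\eta^2/2$ gives $y_*(3\eta^2/4)\le C$, which proves the first assertion.

At that level, $\mathcal R_3\le C\ell^2(1+\ell^2/N)\le C\ell^2$. The second assertion follows from (S10). ∎

## C. Proofs of the main results

### C.1 Proof of Theorem 1

Let $B$, $\ell$ and $v$ be as in Lemma S7. Let $F$ be a function of $O_B$ with $|F|\le1$. Put $\Phi=P_{\eta^2/8}F$ and $\Psi(t)=E\Phi(X^v)$. It suffices to bound $|\Psi(1)-\Psi(0)|$. Differentiation, Gaussian integration by parts and (S3) give
$$
2t\,\Psi'(t)=\sum_zE\{U(z)\partial_z\Phi\}
=\sum_zE(\kappa_z\partial_z^3\Phi+\vartheta_z\partial_z^4\Phi+R_z\partial_z\Phi).
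$$

Since $|\nabla\Phi|\le C$, the terms with $R_z$ contribute at most $C\sqrt{t/n}$.

By (S6), (S7) and Lemma S7, the terms with $\vartheta_z$ contribute at most
$$
CQ^{-2}\sum_z\{E(\vartheta_z\vartheta_z'L^4)\}^{1/2}\le C\sqrt t\,\ell^2/N.
$$

For the remaining terms, put $\widehat\kappa_x=Q^{-1}\sum_z\kappa_zg_x(z)$. Then $\sum_x\widehat\kappa_x^2\le Ct/n$, and the identity $g_ag_bg_c=g_{a+b+c}$ gives
$$
\sum_z\kappa_z\partial_z^3=Q^{-1/2}\sum_{a,b,c}\widehat\kappa_{a+b+c}\,\partial_a\partial_b\partial_c.
$$
By (S7) and Lemma S7, their contribution is at most $C\{t\,\Xi(v)/N\}^{1/2}\le C\sqrt t\,\ell/\sqrt N$.

Thus $|\Psi'(t)|\le Ct^{-1/2}\ell/\sqrt N$. Integrate over $t$ and use $\ell\le s+C\sqrt Q$. ∎

### C.2 Proof of Proposition 1

In both parts, $Y_i(z)=\overline Y(z)+e_i$. We use Lemma S1 with $v=\eta^2$ and $t\in\{0,1\}$, together with the inequality
$$
|EW_1-EW_0|\le d_{\rm TV}(W_1,W_0)^{1/2}(\|W_1\|_2+\|W_0\|_2).\tag{S14}
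$$

(i) Let a quarter of the $e_i$ be proportional to $3$ and the rest to $-1$. Their standardized third moment $\mu_3$ is bounded below by a positive constant. The factors generating $\mathbb S$ divide the arms into $s$ groups. An orthogonal transformation of $(X_a)_{a\in\mathbb S}$ gives the normalized sums $\zeta_1,\dots,\zeta_s$ of $X(z)$ over these groups.

Each group receives $q=N/s\le N/4$ units. The third moment formula for simple random sampling gives
$$
E\zeta_j^3=\frac{\mu_3}{\sqrt q}\,\frac{(N-q)(N-2q)}{(N-1)(N-2)}\ge\frac c{\sqrt q}.
$$
Thus $W=s^{-1/2}\sum_j\zeta_j^3$ has mean at least $cs/\sqrt N$. Under the normal law, its mean is zero. Lemma S1 bounds its variance by $C$ under both laws. Inequality (S14) and Chebyshev's inequality give the two lower bounds.

(ii) Let half of the $e_i$ equal $1$ and half equal $-1$. For distinct slots, the mean of a product of two of these values is $-1/(N-1)$. The mean of a product of four is $3/\{(N-1)(N-3)\}$. For fixed $n$, expanding $|\xi|^2$ over pairs of slots in the same arm gives
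$$\operatorname{Var}|\xi|^2=2Q(1-1/n)+O(1).$$
Its normal counterpart has variance $2(Q-1)$. The added noise contributes equally in both cases.

Hence $W=(|X|^2-E|X|^2)/\sqrt Q$ has variances differing by $2/n+o(1)$ under the two laws. Its fourth moments are bounded by Lemma S1. Apply (S14) to $W^2$. ∎

### C.3 Proof of Theorem 2

A swap changes $\widehat\sigma^2/\sigma^2$ by at most $C/N$. By (S2), $E|\widehat\sigma^2/\sigma^2-1|\le C/\sqrt N$. Compare the two uniform laws given the assignment. Replacing $\widetilde\sigma$ by $\sigma_*$ throughout then costs at most $C/(\varpi\sqrt N)=CN_0^{-1/4}$ in total variation.

Condition on $\sigma_*$. By Pinsker's inequality, multiplying the covariance of a $Q$-dimensional normal vector by a factor in $[1,1+\varpi]$ costs at most $C\sqrt Q\,\varpi=CN_0^{-1/4}$. We may therefore replace $\sigma_*$ by $\sigma$ in the added noise.

The estimate is now $\tau+\sigma N^{-1/2}X$, with $X$ as in Section 3. Since $\tau$ vanishes outside $\mathbb S$, the value of $\phi$ depends on $X$ only through $O_{\mathbb S}(X)$. Apply Theorem 1, and then replace $\sigma X^{\rm G}$ by $\sigma_*X^{\rm G}$ using the same Pinsker bound. ∎

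### C.4 Proofs of Corollaries 1 and 2

With equal arm variances, the coordinates $a\ne\varnothing$ of $X^{\rm G}$ have covariance $(1+\eta^2)I-T_0$, where $T_0\succeq0$ and $\operatorname{tr}T_0=\chi$. Their density relative to $\mathcal N\{0,(1+\eta^2)I\}$ is at most
$$
\det\{I-T_0/(1+\eta^2)\}^{-1/2}\le\{1-\chi/(1+\eta^2)\}^{-1/2}.
$$
Corollary 1 follows from Theorem 2.

Under constant effects, the arm variances are equal and $T_0=0$. Given $\sigma_*$, the normal model in Theorem 2 is then the reference model. The event $\{\widehat{\mathbb M}=\mathbb M\}$ is an intersection of separate constraints on the $|t_a|$. Given this event, the selected $t_a$ are independent truncated normal variables. Their intervals therefore cover simultaneously with probability exactly $1-\alpha$.

For a null effect, coverage is unchanged by $t_a\mapsto-t_a$. Let $\gamma_{\mathbb M}$ be the sign of the difference inside the absolute value in Corollary 2, and put $\gamma_\varnothing=0$. The function
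$$
\phi=\gamma_{\widehat{\mathbb M}}\big[1\{\tau_a\in{\rm CI}_a\text{ for all }a\in\widehat{\mathbb M}\}-(1-\alpha)\big]
$$
is sign-invariant, is bounded by one, and has mean zero in the reference model. Its mean under randomization is the sum in Corollary 2, so Theorem 2 gives the bound. ∎
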